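# Sharp Limits on Approximate Simulation at Straight-Leg Postures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate simulation certifies that a legged robot follows a reduced-order template with some precision $\epsilon$. We determine how small $\epsilon$ can be when the legs straighten. We consider a fully actuated robot with fixed contacts near a nondegenerate extended posture, and memoryless interfaces that must recover from a fixed neighborhood of that posture, with the knee bent either way. For interfaces bounded in the Hölder class of order $r\ge2$, the best precision under small disturbances of size $\delta$ is of order $\delta^{2/r}$. Polynomial and trigonometric interfaces of a given degree have an error floor that no choice of gains removes, and no analytic interface is input-to-output stable. These bounds come from a parity obstruction and hold for any number of joints. A passive energy-shaping interface attains $\delta^{2/r}$. For $r=2$ it also attains order $v^{2/3}$ in the template speed $v$, which is optimal among strictly passive interfaces that are Lipschitz in the template.

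## I. Introduction

Legged robots are commonly controlled by planning with a simple template and tracking the plan with a whole-body controller. Approximate simulation [2] attaches a guarantee to this arrangement: a feedback law, called an interface, keeps the two outputs within distance $\epsilon$. Kurtz, Wensing and Lin [1] obtained such a guarantee for a humanoid by energy shaping. Their interface inverts no Jacobian, and they use it to walk with fully extended legs. They ask for tighter estimates of $\epsilon$, and whether the closed loop is state-independent input-to-output stable (SIIOS), which would make the error decay to zero in the absence of inputs.

Existing theory does not say what is achievable at full extension. Sum-of-squares methods [3] search for polynomial interfaces. The recent nonlinear construction in [4] needs a differentiable right inverse of the output map, which does not exist there. Jacobian-transpose laws are known to stall at singularities [6]. Remedies include avoiding the singularity [5], adding null-space motion [7], deforming the workspace [8], and using continuation with a switching rule at folds [9]. These works analyze particular designs. The classical obstructions to inverse kinematics [10] are global, and those to stabilization [11], [12] do not exclude a fully actuated robot. Near an extended posture a continuous inverse exists, and each individual setpoint can be stabilized by analytic feedback.

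We show that a local obstruction nevertheless exists, and that its strength depends on the smoothness of the interface. For robots and interfaces as in the abstract, we prove the following.

- Smoothness of order $r$ limits the precision to order $\delta^{2/r}$ (Theorem 1). A bounded algebraic degree gives a floor independent of the gains (Corollary 1).
- An analytic controller that stabilizes the extended posture has, for each small commanded squat of depth $s$, an equilibrium with error at least $(1-o(1))s$. This holds even with internal states (Theorem 2). With the contacts imposed, SIIOS fails for the interface of [1] and for every other analytic interface (Corollary 2).
- Strict passivity and Lipschitz dependence on the template limit the precision to order $v^{2/3}$ (Theorem 3).
- Explicit energy-shaping interfaces attain both rates (Theorem 4).

The lower bounds combine two classical facts: an attracting vector field has odd degree [13], and the half-branches of a real algebraic curve come in pairs [14]. See [15] for a general theory of such parity constraints. Our main technical step is a version of the pairing that holds over a bounded range of scales, uniformly in the coefficients.

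Section II gives the definitions and Section III the results. Section IV works through a two-link leg, and Section V concludes.

## II. Background

We compare a robot $\Sigma_1$ with the single-integrator template $\Sigma_2$ used in [1]:

$$
\Sigma_1:\ \mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\tau_g(q)=\tau+d,\qquad \Sigma_2:\ \dot x=u. \tag{1}
$$

Here $q\in\mathbb R^n$ parametrizes the postures compatible with the contacts, and $d$ is a disturbance. The model is analytic, $\mathbf M\succ0$, $\mathbf C$ is linear in $\dot q$, and $\dot{\mathbf M}-2\mathbf C$ is skew-symmetric. The analytic output $f(q)\in\mathbb R^m$ is the center of mass (CoM), possibly stacked with other tasks. We write $J=Df$ and $e=f(q)-x$, and normalize $f(0)=0$.

An *interface* is a continuous law $\tau=u_{\mathcal V}(q,\dot q,x,u)$ that is locally Lipschitz in $(q,\dot q)$. Fix a radius $\rho$ and let $Q=\{|q|\le\rho\}$. The template moves in $f(Q)$, so every command is reachable.

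**Definition 1.** An interface *attains precision $\epsilon$ at levels $(\delta,v)$* if there are $w,T>0$ such that the following hold for all initial states in $B=Q\times\{|\dot q|\le w\}$.

1. If $x(t)\in f(Q)$, $|u|\le v$ and $|d|\le\delta$, then the solution exists for all $t\ge0$ and $|e(t)|\le\epsilon$ for $t\ge T$.
2. If $x\equiv0$ and $d\equiv0$, then the state lies in the interior of $B$ for $t\ge T$.

This is the type of ultimate bound on error and velocity that the Lyapunov inequality in [1] provides. It asks for more than an invariant relation, since the robot must recover from all of $B$.

We will also use the estimate

$$
|e(t)|\le\beta\big(|(q(0),\dot q(0),x)|,\,t\big),\qquad \beta\in\mathcal{KL}, \tag{2}
$$

for $d=0$, constant $x\in f(Q)$ and small initial data. It follows from SIIOS, from ordinary input-to-output stability [16], or from a simulation function as in [4] that vanishes at the origin.

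Below, $c$ and $C$ denote positive constants that depend only on the robot and on the smoothness order or degree. We write $\deg$ for the Brouwer degree.

## III. Main Results

### A. Stance Model at Full Extension

**Assumption 1.** The matrix $J(0)$ has rank $m-1$. There is a unit vector $\nu$ with $\nu^TJ(0)=0$ such that the Hessian of $\nu^Tf$ at $0$ is positive definite on $\ker J(0)$.

This assumption is in force throughout. For a straight leg, $\nu$ points toward the foot, and bending the knee either way lowers the CoM to second order.

By the Morse lemma with parameters, there are analytic charts $(\xi,\theta,\zeta)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R^{n-m}$ for $q$ and $(\pi,\sigma)\in\mathbb R^{m-1}\times\mathbb R$ for $x$, both centered at $0$, in which

$$
\pi(f(q))=\xi,\qquad \sigma(f(q))=\theta^2+|\zeta|^2. \tag{3}
$$

They can be chosen so that $\pi(s\nu)=0$, $\sigma(s\nu)=s$ and $\nabla\sigma(0)=\nu$. Thus $\sigma$ measures depth below the boundary of the workspace.

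We take $\rho\le1$ small enough that, with constants $c_2\ge c_1>0$ and $c_3>0$ independent of $\rho$,

$$
|f(q)|\ge c_1|q|^2,\quad |\nu^Tf(q)|\le c_2|q|^2\quad\text{on }Q,\qquad s\nu\in f(Q)\quad\text{for }0\le s\le c_3\rho^2. \tag{4}
$$

The *static map* of an interface is the net torque at rest when a squat of depth $s$ is commanded:

$$
F(q,s)=u_{\mathcal V}(q,0,s\nu,0)-\tau_g(q),\qquad (q,s)\in Q\times[0,c_3\rho^2].
$$

For $r\ge2$, write $r=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, and let $\mathcal H^r=C^{k,\alpha}$. In particular, $\mathcal H^2=C^{1,1}$.

**Remark 1.** Theorem 1 of [1] uses floating-base coordinates and treats all generalized forces as assignable. The CoM Jacobian then has full rank, and our results do not concern that model. Rank is lost once the contact constraints of the whole-body controller are imposed. Restricted to those constraints, the interface of [1] has static map $F=-2\kappa J^T(f-s\nu)$.

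### B. Lower Bounds from Smoothness

**Theorem 1.** *Suppose $F\in\mathcal H^r$, and let $L$ be the $\alpha$-Hölder constant of $D^kF$. If the interface attains precision $\epsilon$ at levels $(\delta,0)$, then*

$$
\epsilon\ \ge\ c\,\min\{\rho^2,\ (\delta/L)^{2/r}\},
$$

*where the second term is omitted if $L=0$.*

The constant does not depend on the Taylor coefficients of $F$ up to order $k$, or on how the interface uses velocities. The proof needs three lemmas. The first is the classical degree argument of [13].

**Lemma 1.** *Let $X$ be a locally Lipschitz vector field with flow $\Phi_t$, and let $B$ be compact and convex with nonempty interior. If $\Phi_t(B)\subset\operatorname{int}B$ for all $t\ge T$, then $X\ne0$ on $\partial B$ and $\deg(X,B)=\pm1$.*

*Proof.* No point of $\partial B$ is stationary or periodic, since it would return to $\partial B$ after time $T$. Hence $(z-\Phi_t(z))/t$, for $0<t\le T$, has no zero on $\partial B$. It extends continuously to $-X(z)$ at $t=0$. By convexity, $z-\Phi_T(z)$ is homotopic without boundary zeros to $z-z_0$, for any interior point $z_0$. ∎

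**Lemma 2.** *If an interface attains precision $\epsilon$ at levels $(\delta,0)$, then $\deg(F(\cdot,0),Q)=\pm1$ and*

$$
|F(q,s)|\le\delta\quad\Longrightarrow\quad|f(q)-s\nu|\le\epsilon. \tag{5}
$$

*Proof.* The constant disturbance $d=-F(q,s)$ makes $(q,0)$ an equilibrium, which gives (5).

For $x=0$ and $d=0$, the closed-loop field has the form $(\dot q,a(q,\dot q))$, and it has degree $\pm1$ on $B$ by Lemma 1. Deform $a(q,\dot q)$ through $a(q,t\dot q)$ to $\mathbf M^{-1}F(q,0)$. Then deform $\mathbf M^{-1}$ linearly to the identity. Neither step changes the zero set, so $(\dot q,F(q,0))$ has degree $\pm1$. The product formula for the degree gives the claim. ∎

The next lemma says that a polynomial static map that tracks the depth, even roughly, has even degree.

**Lemma 3.** *Given $n,k\ge1$ and $0<a<b$, there is $A\ge\max\{1,b^2\}$ with the following property. Let $P:\mathbb R^n\times\mathbb R\to\mathbb R^n$ be polynomial of total degree at most $k$. Suppose every zero of $P$ with $|q|\le A$ and $1\le s\le A$ satisfies*

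$$
a\sqrt s<|q|<b\sqrt s. \tag{6}
$$

*Then $\deg(P(\cdot,1),\{|q|\le A\})$ is even.*

*Proof.* Put $N=k^n$, $E=(2n+1)N$ and $I=(E+1)^2$. We use the scales $\lambda_i=\Lambda^i$, $1\le i\le I$, and set

$$
A=\max\{b^2,\ \Lambda^{2I},\ 2b\Lambda^I/\mu\}.
$$

The constants $\mu\in(0,1)$ and $\Lambda>1$ are chosen below, in that order and independently of $P$. Since $b\sqrt A\le A$, no zero has $|q|=A$. The degree is therefore the same for all $s\in[1,A]$.

*Step 1: general position.* The hypothesis says that $P$ has no zero on a certain compact set. So both the hypothesis and the degree survive small perturbations.

The degree-$k$ homogeneous parts of the $P_j(\cdot,s)$ do not depend on $s$. After adding $\eta q_j^k$ to each $P_j$, their resultant is a polynomial in $\eta$ with leading coefficient $\operatorname{Res}(q_1^k,\dots,q_n^k)=1$. We may thus assume that this resultant is nonzero. Then $P(\cdot,s)$ has exactly $N$ complex zeros, with multiplicity, for every $s$.

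By Sard's theorem, we may also subtract a small constant vector so that the real zeros of each $P(\cdot,\lambda_i^2)$ are simple. It now suffices to find one scale at which the ball contains an even number of real zeros.

*Step 2: reduction to one variable.* The maps $P(\cdot,\lambda_i^2)$ have at most $NI$ real zeros in total, counting those outside the ball. For any $q$, the fraction of unit vectors $\ell$ with $|\ell^Tq|<\mu|q|$ tends to zero with $\mu$, uniformly in $q$. So for some $\mu=\mu(n,k)$ there is a unit vector $\ell$ such that

$$
|\ell^Tq|\ge\mu|q|\quad\text{at all these zeros}. \tag{7}
$$

Define

$$
R(t,s)=\prod_{q\in\mathbb C^n:\ P(q,s)=0}(t-\ell^Tq),
$$

with multiplicities. By Poisson's formula [17, Ch. 3, §3], $R$ is a constant multiple of the resultant, in $q$, of $P_1,\dots,P_n$ and $t-\ell^Tq$. That resultant has degree $k^{n-1}$ in the coefficients of each $P_j$. Hence $R$ is a real polynomial, monic of degree $N$ in $t$ and of degree at most $nN$ in $s$.

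We have $R(t,s)R(-t,s)=\prod\big((\ell^Tq)^2-t^2\big)$, and nonreal zeros occur in conjugate pairs. So whenever $t>0$ and this product is nonzero,

$$
\operatorname{sign}\big(R(t,s)R(-t,s)\big)=(-1)^{Z(t,s)}, \tag{8}
$$

where $Z(t,s)$ counts the real zeros with $|\ell^Tq|<t$.

*Step 3: a scale with one dominant term.* Write

$$
R(\lambda t,\lambda^2)=\sum_{j=0}^E\lambda^jR_j(t).
$$

A monomial $t^is^l$ contributes to $j=i+2l$, so $R_j(-t)=(-1)^jR_j(t)$. Let $\|R_j\|$ be the sum of the absolute values of the coefficients of $R_j$.

Take two nonzero terms with $j>j'$. The ratio $\lambda^j\|R_j\|/(\lambda^{j'}\|R_{j'}\|)$ grows by a factor of at least $\Lambda$ from one scale to the next. It therefore lies in $(\Lambda^{-1/2},\Lambda^{1/2})$ at no more than one scale. There are fewer than $I$ pairs. Hence at some scale $\lambda=\lambda_i$, one of the numbers $\lambda^j\|R_j\|$ is at least $\Lambda^{1/2}$ times each of the others. Fix this $\lambda$ and this $j$.

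All norms on polynomials of degree at most $N$ are equivalent. So there are $t_-\in[\mu a/2,\mu a]$ and $t_+\in[b,2b]$ with $|R_j(t_\pm)|\ge c_*\|R_j\|$, where $c_*=c_*(N,\mu,a,b)>0$. Choose $\Lambda$ so that

$$
E(1+2b)^N\Lambda^{-1/2}<c_*.
$$

Then $R(\lambda t,\lambda^2)$ has the sign of $R_j(t)$ at the four points $\pm t_-,\pm t_+$. By (8),

$$
Z(\lambda t_-,\lambda^2)\equiv j\equiv Z(\lambda t_+,\lambda^2)\pmod2.
$$

*Step 4: counting.* By (6) and (7), the real zeros in the ball satisfy $\lambda t_-<|\ell^Tq|<\lambda t_+$. Those outside it satisfy $|\ell^Tq|>\mu A\ge\lambda t_+$. Thus $Z(\lambda t_-,\lambda^2)=0$, while $Z(\lambda t_+,\lambda^2)$ is the number of zeros in the ball. That number is even. ∎

*Proof of Theorem 1.* We may assume $\epsilon>0$, since any larger precision is also attained. Take $A$ from Lemma 3 with $a=(3c_2)^{-1/2}$ and $b=(2/c_1)^{1/2}$, and put $\lambda=\sqrt{2\epsilon}$. If the bound fails for a sufficiently small $c$, then

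$$
A\lambda\le\rho,\qquad A\lambda^2\le c_3\rho^2,\qquad L(2A\lambda)^r\le\delta.
$$

By (4) and (5), every zero of $F$ with $0\le s\le\lambda^2$ has $c_1|q|^2\le3\lambda^2/2$, so $|q|<b\lambda\le A\lambda$. Lemma 2, excision and homotopy in $s$ give

$$
\deg\big(F(\cdot,\lambda^2),\{|q|\le A\lambda\}\big)=\pm1. \tag{9}
$$

Let $P$ be the Taylor polynomial of $F$ of degree $k$ at the origin. On the set $|q|\le A\lambda$, $\lambda^2\le s\le A\lambda^2$, we have $|F-P|\le L(2A\lambda)^r\le\delta$.

Consider a zero of $(1-t)F+tP$ in this set, with $0\le t\le1$. There $|F|\le\delta$, so $|f(q)-s\nu|\le\epsilon\le s/2$ by (5). By (4), $c_1|q|^2\le3s/2$ and $c_2|q|^2\ge s/2$. The zero therefore satisfies (6), and in particular $|q|<A\lambda$.

It follows that (9) holds with $P$ in place of $F$. It also follows that $P(\lambda q,\lambda^2s)$ satisfies the hypothesis of Lemma 3, so the same degree is even. This is a contradiction. ∎

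**Corollary 1.** *Suppose that, after multiplication by a positive continuous function, $F$ is a polynomial of degree at most $k$ in $(q,s)$, or in $(\sin q_i,\cos q_i,s)$. Then any precision attained at levels $(0,0)$ is at least $c\rho^2$, with $c$ independent of the coefficients.*

*Proof.* For $\delta=L=0$, the preceding proof uses only (4), the zero set of $F$, and its degree. A positive factor changes none of these. In the trigonometric case, use the coordinates $t_i=2\tan(q_i/2)$ and multiply by $\prod_i(1+t_i^2/4)^k$. This gives a polynomial of degree at most $(2n+1)k$ and changes only the constants in (4). ∎

**Remark 2.** Recovery from a full neighborhood matters. For $n=m=1$, the polynomial map $F=s+\epsilon-\theta^2$ has error $\epsilon$ at all its zeros. At $s=0$, however, it pushes the knee away once $\theta<-\sqrt\epsilon$. A mechanical stop at the knee also falls outside our hypotheses. The constant $c$ produced by Lemma 3 is very small for large $n$ and $k$, and we do not claim it is sharp.

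### C. Analytic Interfaces

For analytic controllers we can obtain a sharp constant and allow internal states. Let $\chi$ collect $(q,\dot q)$ and finitely many controller states, such as integrators or an intermediate CoM model. Let $\dot\chi=X(\chi,s)$ be the undisturbed closed loop with the command held at $s\nu$.

**Theorem 2.** *Suppose $X$ is analytic near $(0,0)$, and $\chi=0$ is an asymptotically stable equilibrium of $X(\cdot,0)$. Let $0<\eta<1$. Then for every sufficiently small $s>0$ there is an equilibrium $\chi_s$ of $X(\cdot,s)$ with $|e|\ge(1-\eta)s$, and $\chi_s\to0$ as $s\to0$.*

We use three facts from real analytic geometry.

- *Łojasiewicz inequality* [18]. If an analytic map $X$ vanishes on a compact semianalytic set only at $0$, then on that set $|X(z)|\ge c_0|z|^N$ for some $c_0>0$ and integer $N\ge1$.
- *Curve selection* [18]. If $0$ is a nonisolated point of a semianalytic set, then the set contains a nonconstant analytic arc starting at $0$.
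- *Branches* [14, Lemma 3.3]. Near a nonisolated point, a real algebraic curve is a finite union of branches that meet only at that point. Each is an injective analytic image of an interval $(-t_0,t_0)$, with $t=0$ mapped to the point.

*Proof of Theorem 2.* Write $z=(\chi,s)$ and $\varphi=\sigma(f(q))\ge0$. Consider the closed semianalytic set

$$
W=\{z:\ s\ge0,\ \text{and }\varphi\le\eta s/2\text{ or }\varphi\ge2s\},
$$

which contains the slice $s=0$. We claim that zeros of $X$ in $W\setminus\{0\}$ accumulate at $0$.

Suppose they do not. Then $|X(z)|\ge c_0|z|^N$ on $W$ near $0$. Let $X_N$ be the Taylor polynomial of $X$ of degree $N$. Choose a regular value $y$ of $X_N(z)/|z|^{2N}$ on $z\ne0$, and put

$$
P(z)=X_N(z)-|z|^{2N}y.
$$

Since $P-X=O(|z|^{N+1})$, we have $|P-X|<|X|$ on $W\setminus\{0\}$ near $0$. So $P$ has no zero there. Moreover, on a small ball, $P(\cdot,0)$ has the same degree as $X(\cdot,0)$, which is $\pm1$ by Lemma 1.

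Away from $0$, the derivative $DP$ is surjective on $P^{-1}(0)$. This set is therefore an algebraic curve. For small $s>0$, each half-branch lying in $\{s>0\}$ crosses the slice at height $s$ once, transversally. These crossings are exactly the zeros of $P(\cdot,s)$ in the ball, and they are simple. Hence the number of half-branches in $\{s>0\}$ is odd.

Now let $z(t)$ be a branch with $s(t)>0$ for small $t>0$. This half avoids $W$, so $\eta s(t)/2<\varphi(t)<2s(t)$. The analytic functions $s(t)$ and $\varphi(t)$ thus vanish to the same order. That order is even, because $\varphi(t)\ge0$ for both signs of $t$. So $s(t)>0$ for small $t<0$ as well. The half-branches in $\{s>0\}$ therefore come in pairs. This contradiction proves the claim.

Curve selection now gives an analytic arc of zeros of $X$ in $W$. Along it $s>0$, because $0$ is an isolated equilibrium of $X(\cdot,0)$. So it supplies an equilibrium $\chi_s\to0$ for every small $s>0$. Since $|\nabla\sigma(0)|=1$,

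$$
(1-\eta/2)s\le|\varphi-s|=|\sigma(f(q))-\sigma(s\nu)|\le(1+o(1))|e|. \qquad\blacksquare
$$

**Corollary 2.** *No interface that is analytic near the origin satisfies (2). In particular, none makes the joint system SIIOS.*

*Proof.* Assume (2) and take $x=0$. By (4), small initial states give solutions along which $q$ stays small and tends to zero.

Near the origin, $|\ddot q|\le a_0$ for some $a_0>0$. If $|\dot q|$ takes a small value $w$, then $q$ moves by at least $w^2/(2a_0)$ during the next $w/a_0$ units of time. Hence $\dot q$ also stays small and tends to zero, and the origin is asymptotically stable. Theorem 2 then gives equilibria with $e\ne0$ arbitrarily near the origin, contradicting (2). ∎

**Remark 3.** The interface of [1] shows that the constant $1$ in Theorem 2 is sharp. At its equilibria, $J^Te=0$. If $e\ne0$, then $\theta=0$, $\zeta=0$, and $e$ is normal to the surface $\sigma=0$. For small $q$ and $s$ this forces $q=0$. So every nearby equilibrium has error $0$ or exactly $s$. For $s=0$, the origin is asymptotically stable by LaSalle's principle.

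### D. A Lower Bound from Passivity

The next bound concerns a moving template and needs no higher smoothness.

**Theorem 3.** *Suppose that for $q\in Q$,*

$$
|u_{\mathcal V}(q,\dot q,x,u)-u_{\mathcal V}(q,\dot q,0,0)|\le L(|x|+|u|).
$$

*Suppose also that for $x=u=0$ and $q\in Q$, the closed loop has a $C^1$ storage function $H\ge0$ with $\dot H\le d^T\dot q-\gamma|\dot q|^2$ for all $d$, where $\gamma>0$. Then any precision attained at levels $(0,v)$ satisfies*

$$
\epsilon\ \ge\ c\,\min\{\rho^2,\ (\gamma/L)^2,\ (\gamma v/L)^{2/3}\}.
$$

*Proof.* We may assume $v>0$ and $0<4\epsilon<\min\{c_1,c_3\}\rho^2$. Hold the template at $0$ until time $T$. Then move it back and forth between $0$ and $3\epsilon\nu$ at speed $v$.

For $t\ge T$ we have $|f(q)|\le4\epsilon$. By (4) and continuity, $q$ stays in $Q$ and $|q|\le C\sqrt\epsilon$. Hence $|\nu^TJ(q)|\le C\sqrt\epsilon$. Each stroke lasts $3\epsilon/v$ and changes $\nu^Tf$ by at least $\epsilon$. The long-run average of $|\dot q|$ is therefore at least $cv/\sqrt\epsilon$.

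The moving template acts on the closed loop with $x=u=0$ as a disturbance of size at most $L(3\epsilon+v)$. Thus

$$
\gamma\int_T^t|\dot q|^2\le H(T)+L(3\epsilon+v)\int_T^t|\dot q|.
$$

By Cauchy–Schwarz, the long-run average of $|\dot q|$ is at most $L(3\epsilon+v)/\gamma$. So $c\gamma v/L\le3\epsilon^{3/2}+v\epsilon^{1/2}$. One of the two terms on the right is at least half the left side, which gives the bound. ∎

### E. Energy Shaping with Optimal Precision

We now work in the coordinates $q=(\xi,\theta,\zeta)$ of (3). This preserves the form of (1) and changes norms only by constant factors. Let $\bar\theta=\max_{f(Q)}\sqrt\sigma$ and $(t)_+=\max\{t,0\}$. For a design parameter $\lambda\in(0,1]$, define

$$
G(\theta,s)=\lambda^{r-2}(\theta^2-s)-2(-\theta)_+^r+2(\theta-\bar\theta)_+^r,
$$

$$
g(q,x)=\big(\xi-\pi(x),\ G(\theta,\sigma(x)),\ \zeta\big).
$$

The interface is

$$
\tau=\tau_g-\kappa\,g(q,x)-K\sqrt\kappa\,\dot q. \tag{10}
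$$

The first term of $G$ regulates the depth. The second selects a bending direction, and its Taylor polynomial of degree $k$ at $0$ vanishes. The third keeps transients inside the chart.

**Theorem 4.** *Let $r\ge2$. There are constants $K,C$ such that, for each sufficiently small $\rho$, there is $\lambda_0>0$ with the following property. For all $\kappa>0$ and $0<\lambda\le\lambda_0$, the interface (10) attains precision $C\lambda^2$ at levels*

$$
\delta=\kappa\lambda^r/C,\qquad v=\sqrt\kappa\,\lambda^{r+1}/C.
$$

*Its static map has $\mathcal H^r$ norm at most $C\kappa$. For constant $x$, the closed loop in the chart is strictly passive from $d$ to $\dot q$, with $\gamma\ge\sqrt\kappa/C$.*

The proof traps the knee in a shrinking family of intervals. For $D\ge\lambda^r$ and $0\le s\le\bar\theta^2$, put

$$
\omega=16D\lambda^{2-r},\qquad \theta^\pm=\frac{s\pm\omega}{\sqrt{s+\omega}},\qquad
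I_D(s)=[\theta^-,\theta^+]\cap[-2D^{1/r},\ \bar\theta+2D^{1/r}].
$$

**Lemma 4.** *The interval $I_D(s)$ contains $\sqrt s$, and its endpoints are $\lambda^{-1}$-Lipschitz in $s$. We have $G\le-4D$ to its left and $G\ge4D$ to its right. On the interval, $|\theta^2-s|\le3\omega$ and $|G|\le(48+2^{r+1})D$.*

*Proof.* We have $(\theta^+)^2-s=\omega$. With $S=s/\omega$, the quantity $(s-\theta^-|\theta^-|)/\omega$ equals $(3S-1)/(S+1)$ for $S\ge1$, and $(2S^2-S+1)/(S+1)$ for $S\le1$. Therefore

$$
\omega/2\le\pm\big(\theta^\pm|\theta^\pm|-s\big)\le3\omega. \tag{11}
$$

This gives $\sqrt s\in I_D(s)$. Together with $|\theta^2-s|\le\big|\theta|\theta|-s\big|$, it gives both bounds on the interval. Since $\omega\ge16\lambda^2$, we also have $|\partial_s\theta^\pm|\le3/(2\sqrt\omega)\le1/\lambda$.

It remains to check the four endpoints.

- If $\theta\ge\theta^+$, then $G\ge16D$.
- If $\theta\ge\bar\theta+2D^{1/r}$, then $G\ge2^{r+1}D$.
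- If $\theta\le-2D^{1/r}$, then $|\theta|\ge\lambda$, so $G\le-|\theta|^r\le-4D$.
- If $\theta\le\theta^-$, put $t=(-\theta)_+$. Then
$$G=\lambda^{r-2}(\theta|\theta|-s)+2(\lambda^{r-2}t^2-t^r)\le-8D+2\lambda^r\le-6D.\qquad\blacksquare$$

*Proof of Theorem 4.* The norm bound holds because $(t)_+^r\in\mathcal H^r$ and $\lambda\le1$. Each component of $g$ depends on $q$ only through its own coordinate, so $g=\nabla_qU$ for a potential $U$. We normalize $U$ to be nonnegative on the chart. For constant $x$, the storage function $H=\frac12\dot q^T\mathbf M\dot q+\kappa U$ satisfies

$$
\dot H=d^T\dot q-K\sqrt\kappa\,|\dot q|^2.
$$

For the precision, rescale time by $\sqrt\kappa$ to reduce to $\kappa=1$. Write $s=\sigma(x)$. It suffices to treat inputs with

$$
|d|\le\lambda^r/4,\qquad K|\dot s|\le\lambda^{r+1},\qquad K\big|\tfrac{d}{dt}\pi(x)\big|\le\lambda^{r+1}.
$$

Until $K\ge1$ is fixed, all constants are independent of $K$, $D$ and $\lambda$.

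*Step 1: first-order dynamics.* Use the standard variable for overdamped motion, $p=q+\mathbf M(q)\dot q/K$. While $q$ is in the chart and $|\dot q|\le1$, equations (1) and (10) give

$$
K\dot p=-g(p,x)+\Delta,\qquad|\Delta|\le\lambda^r/4+C|\dot q|/K+C|\dot q|^2, \tag{12}
$$

where $\Delta=d+g(p,x)-g(q,x)+(\dot{\mathbf M}-\mathbf C)\dot q$.

For $\lambda^r\le D\le1$, let $\mathcal R_D$ be the set of $(q,\dot q,x)$, with $q$ in the chart and $x\in f(Q)$, such that:

- (a) $p_\theta\in I_D(s)$;
- (b) each component of $g(p,x)$ other than $G$ is at most $3D$ in absolute value;
- (c) $(\dot q^T\mathbf M\dot q)^{1/2}\le C_1D/K$, with $C_1$ chosen below.

*Step 2: attraction.* Suppose $|\Delta|\le D$. By Lemma 4, whenever $p_\theta$ is outside $I_D(s)$ it moves toward that interval at speed at least $3D/K$. The endpoints move at speed at most $D/K$. Each component $y$ in (b) obeys $|K\dot y+y|\le2D$. So (a) and (b) are reached in bounded time and are then preserved.

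When (a) and (b) hold, $|g(q,x)|\le CD+C|\dot q|/K$. For large $K$, therefore,

$$
\frac{d}{dt}\,\frac12\dot q^T\mathbf M\dot q=-K|\dot q|^2+\dot q^T\big(d-g(q,x)\big)\le-\frac K2|\dot q|^2+CD|\dot q|.
$$

Choose $C_1$ so that the right side is at most $-K|\dot q|^2/4$ whenever (c) fails. Then (c) is also reached in bounded time and preserved.

*Step 3: invariance and contraction.* On $\mathcal R_D$, the bound in (12) is at most $D/4+CD/K^2$. Fix $K$ large enough that this is at most $D/2$ and that (c) implies $|\dot q|<1$.

Next choose $D_0$ small, and then $\rho$ small, so that (a)–(c) with $D\le D_0$ keep $q$ away from the boundary of the chart. Require $\lambda_0^r\le D_0$. Since $|\Delta|\le D$ on a neighborhood of $\mathcal R_D$, Step 2 shows that $\mathcal R_D$ is forward invariant for $\lambda^r\le D\le D_0$.

On $\mathcal R_D$ we have $|\Delta|\le D'$, where $D'=\max\{D/2,\lambda^r\}$. Applying Step 2 with $D'$ shows that every trajectory in $\mathcal R_D$ enters $\mathcal R_{D'}$ in uniformly bounded time.

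*Step 4: conclusion.* For $D=D_0$ we have $\omega\ge16D_0$. By (11), $[\theta^-,\theta^+]$ then contains every $\theta$ with $\big|\theta|\theta|-s\big|\le8D_0$. Hence $B\times f(Q)\subset\mathcal R_{D_0}$ for small $\rho$ and $w$, independently of $\lambda$.

After finitely many contractions, every trajectory lies in $\mathcal R_{\lambda^r}$. There,

$$
|p_\theta^2-s|\le48\lambda^2,\qquad |p-q|+|\xi-\pi(x)|+|\zeta|+|\dot q|\le C\lambda^r.
$$

By (3), $|e|\le C\lambda^2$. If $x\equiv0$, then also $|q|+|\dot q|\le C\lambda$, so the state is interior to $B$ once $\lambda_0$ is small. ∎

The invariant set $\mathcal R_{\lambda^r}$ is an explicit robust approximate simulation relation in the sense of [1], for inputs within the stated levels. Putting the bounds together gives the optimal rates.

**Corollary 3.** *Fix $r\ge2$ and a small $\rho$. For small $\delta/L>0$, the infimum $\epsilon^*$ of the precisions attained at levels $(\delta,0)$ by interfaces with $\|F\|_{\mathcal H^r}\le L$ satisfies*

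$$
c\,(\delta/L)^{2/r}\le\epsilon^*\le C\,(\delta/L)^{2/r}.
$$

*For $r=2$, the single interface (10) attains precision $C\big(\delta/\kappa+(v/\sqrt\kappa)^{2/3}\big)$ at all small levels $(\delta,v)\ne(0,0)$. The exponent $2/3$ is optimal under the hypotheses of Theorem 3.*

*Proof.* The first claim follows from Theorem 1 and from Theorem 4 with $\kappa=L/C$ and $\lambda^r=C\delta/\kappa$. For $r=2$, the interface does not depend on $\lambda$, so $\lambda$ can be chosen after $\delta$ and $v$. This interface meets the hypotheses of Theorem 3 with $L=C\kappa$ and $\gamma=\sqrt\kappa/C$. ∎

**Remark 4.** The lower bounds apply however the torques are computed, provided the contacts are maintained. A quadratic program whose active set changes near the extended posture need not meet the smoothness hypotheses. Theorem 4 does not impose torque or friction limits.

## IV. Example

Consider a planar two-link leg pinned at the ankle, with knee angle $q_2$ and each link's center of mass on its axis. The distance from the ankle to the CoM is

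$$
\varrho(q_2)=\big(a_1^2+a_2^2+2a_1a_2\cos q_2\big)^{1/2},
$$

where $a_1,a_2>0$ depend on the link masses and lengths. The normal form (3) is explicit. Take $\xi$ and $\pi$ to be polar angles about the ankle, take $\sigma$ to be $a_1+a_2$ minus the distance to the ankle, and set

$$
\theta=\operatorname{sign}(q_2)\sqrt{a_1+a_2-\varrho(q_2)}.
$$

The table compares four restoring laws for the knee at a commanded depth $s>0$.

| Law $G(\theta,s)$ | Regularity | Zeros | Consequence |
|---|---|---|---|
| $\theta(\theta^2-s)$, Jacobian transpose | analytic | $0,\ \pm\sqrt s$ | A straight knee stays straight, with error $s$ at every gain |
| $\theta^2-s$ | analytic | $\pm\sqrt s$ | The degree is zero, so recovery fails by Lemma 2 |
| $\theta-\sqrt s$, inverse kinematics | not Lipschitz in $s$ | $\sqrt s$ | Sensitivity to the command is unbounded |
| $\theta\lvert\theta\rvert-s$, from (10) with $r=2$ and $\theta\le\bar\theta$ | $C^{1,1}$ | $\sqrt s$ | Precision is $O(\delta+v^{2/3})$ |

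The first two rows show the obstruction in its simplest form. An analytic law that vanishes on one knee branch also vanishes on the other. Stability requires odd degree, and the two branches contribute an even amount. Lemma 3 and Theorem 2 show that extra joints cannot repair this count.

## V. Conclusion

For a robot in stance that must recover from both sides of full extension, the smoothness of the interface determines the achievable precision. Smoothness of order $r$ allows precision of order $\delta^{2/r}$ and no better, while analyticity rules out input-to-output stability. Energy shaping attains the optimal rate once the potential selects a bending direction. Two questions remain open: how the floor in Corollary 1 depends on the degree, and whether the speed exponent $2/(r+1)$ in Theorem 4 is optimal for $r>2$.
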